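# Equilibrium problems and nonself strictly pseudocontractive mappings beyond Hilbert space: strong convergence under Opial's condition and its failure in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert space, Kim and Buong approximated the solution of least norm of an equilibrium problem coupled with countably many fixed point problems for nonself strictly pseudocontractive mappings. We show that this solution can be approximated in norm in every uniformly convex and uniformly smooth Banach space with Opial's property, in particular in $\ell^p$, $1<p<\infty$. The closed convex domain is arbitrary: no nonexpansive retraction or boundary condition is required. Each step uses one resolvent, finitely many values of the mappings, and an auxiliary minimization, which is in general nonconvex.

Opial's property cannot simply be dropped. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, no deterministic method with finitely many evaluations per step converges to the solution, even weakly, for all uniquely solvable problems with countably many nonexpansive mappings on a certain hyperplane. We also show that in $\ell^p$, $p\neq 2$, no deterministic method has a dimension-free residual rate.

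**MSC:** 47H09; 47J25; 65J15

**Keywords:** equilibrium problem; nonself mapping; regularization; Opial's property

## 1 Introduction and preliminaries

Unless otherwise stated, $E$ is a uniformly convex and uniformly smooth real Banach space. Its normalized duality mapping $J$ is single-valued, homogeneous and uniformly continuous on bounded sets, and
$$\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle .$$
Moreover, $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$.

Let $C\subset E$ be nonempty, closed and convex. For $G:C\times C\to\mathbb R$, put
$$\mathrm{EP}(G)=\{u\in C: G(u,v)\ge0\ \ \forall v\in C\}.$$
We use the conditions of Blum and Oettli [2].

**Assumption A** For all $u,v,z\in C$:

- (A1) $G(u,u)=0$;
- (A2) $G(u,v)+G(v,u)\le0$;
- (A3) $G(u,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}G(u+t(z-u),v)\le G(u,v)$.

Let $0\le\lambda<1$ and $A=I-T$. In Hilbert space, each of the following conditions says that $T$ is $\lambda$-strictly pseudocontractive [3]:
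$$I-(1-\lambda)A\ \text{ is nonexpansive};\qquad \langle Ax-Ay,J(x-y)\rangle\ge\tfrac{1-\lambda}{2}\|Ax-Ay\|^2\quad\forall x,y.$$
In Banach spaces the two conditions differ. Both imply the next assumption, in which $F(T)$ denotes the fixed point set.

**Assumption B** For each $i\ge1$, the mapping $T_i:C\to E$ is continuous and a number $\lambda_i\in[0,1)$ is given. With $A_i=I-T_i$ and $R_i=I-(1-\lambda_i)A_i$, a specified one of the following holds:

- (B1) $\|R_ix-z\|\le\|x-z\|$ for all $x\in C$, $z\in F(T_i)$;
- (B2) $\langle A_ix,J(x-z)\rangle\ge\frac{1-\lambda_i}2\|A_ix\|^2$ for all $x\in C$, $z\in F(T_i)$.

The problem is to approximate an element of
$$\mathcal S=\mathrm{EP}(G)\cap\bigcap_{i\ge1}F(T_i). \tag{1.1}$$

**Theorem 1.1** [1] *Let $E$ be a Hilbert space, let $G$ satisfy Assumption A, let $T_i:C\to E$ be $\lambda_i$-strictly pseudocontractive, and let $\mathcal S\neq\emptyset$. Suppose that the positive numbers $\gamma_i,\alpha_n,\beta_n$ satisfy $\gamma=\sum_i2\gamma_i/(1-\lambda_i)<\infty$ and*
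$$\alpha_n\to0,\quad \frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\quad\sum_n\alpha_n\beta_n=\infty,\quad\limsup_n\frac{\beta_n(2+\gamma+\alpha_n)^2}{\alpha_n}<1 .$$
*Let $z_0\in C$, let $u_n\in C$ solve $G(u_n,v)+\langle u_n-z_n,v-u_n\rangle\ge0$ for all $v\in C$, and put*
$$z_{n+1}=P_C\Big(z_n-\beta_n\Big[z_n-u_n+\sum_{i\ge1}\gamma_iA_iz_n+\alpha_nz_n\Big]\Big). \tag{1.2}$$
*Then $\{z_n\}$ converges strongly to the element of least norm of $\mathcal S$.*

In Hilbert space, outer approximation methods [4–6] give alternatives to (1.2). The method of [6] treats countable families. The Banach space results known to us are of three kinds.

1. Nonself mappings are treated when $C$ is a sunny nonexpansive retract, as in [7]. This is restrictive: in dimension at least three, only Hilbert spaces have nonexpansive retractions onto all closed convex subsets [8].
2. Equilibrium problems are combined with mappings defined through the functional $\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, as in [9], or with mappings into the dual space, as in the recent paper [10]. These are different classes from the mappings that are nonexpansive for the norm.
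3. Matsushita and Takahashi [11] approximate the nearest fixed point of a nonexpansive self-mapping in a uniformly convex and smooth space. Each step uses the closed convex hull of a set $\{z\in C:\|z-Tz\|\le t\}$, and so requires the values of $T$ on all of $C$.

We ask in which spaces the conclusion of Theorem 1.1 can be reached, for arbitrary $C$, with finitely many evaluations per step. Recall that $E$ has *Opial's property* [12] if
$$x_n\rightharpoonup x,\ y\ne x\quad\Longrightarrow\quad\liminf\|x_n-x\|<\liminf\|x_n-y\|.$$
For $1<p<\infty$, the space $\ell^p$ has this property, while $L^p[0,1]$ has it only for $p=2$.

Theorem 2.5 shows that, under Assumptions A and B and $\mathcal S\ne\emptyset$, Opial's property is sufficient. The method uses no weights $\gamma_i$, series or step sizes, and its regularization parameters need only tend to zero. It differs from (1.2) and has more expensive steps.

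Theorem 2.7 shows that no deterministic method with finitely many evaluations per step works in $L^p[0,1]$, $p\ne2$. For the spaces $\ell^r(X)$, with $X$ uniformly convex and uniformly smooth, the two theorems give a necessary and sufficient condition (Corollary 2.8). Theorem 2.9 shows that in $\ell^p$, $p\ne2$, the number of evaluations needed by any deterministic method can be exponential in the dimension.

Several ingredients are borrowed. The inequalities used to localize $\mathcal S$ come from the hybrid and shrinking projection methods [4, 5], and retaining all of them goes back to Kelley [13]. The link between Opial's property and $J$ is due to Gossez and Lami Dozo [14]. The negative results use asymptotic centers [15], Opial's two-valued functions [12], and adversary arguments in the tradition of [16, 17].

## 2 Main results

Fix $q>1$ and positive sequences $\{\alpha_n\}$, $\{\varepsilon_n\}$ with
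$$\alpha_n\to0,\qquad \varepsilon_n/\alpha_n\to0. \tag{2.1}$$
Fix also a lower triangular matrix $(c_{nk})_{0\le k\le n}$ whose rows are probability vectors.

Start from any $x_0\in E$. Given $x_0,\dots,x_n$, put $y_n=\sum_{k\le n}c_{nk}x_k$ and find $u_n\in C$ with
$$G(u_n,v)+\langle v-u_n,J(u_n-y_n)\rangle\ge0\quad\forall v\in C. \tag{2.2}$$
For $x\in E$, define $\varphi_{0,n}(x)=\langle x-u_n,J(y_n-u_n)\rangle$ and, for $1\le i\le n$,
$$\varphi_{i,n}(x)=\begin{cases}\|R_iu_n-x\|^q-\|u_n-x\|^q&\text{under (B1)},\\[2pt] \frac{1-\lambda_i}2\|A_iu_n\|^2-\langle A_iu_n,J(u_n-x)\rangle&\text{under (B2)}.\end{cases}$$
Put $\Psi_n(x)=\max\{0,\ \varphi_{i,k}(x):0\le i\le k\le n\}$, and choose $x_{n+1}\in E$ with
$$\Psi_n(x_{n+1})+\alpha_n\|x_{n+1}\|\le\inf_{x\in E}\big(\Psi_n(x)+\alpha_n\|x\|\big)+\varepsilon_n. \tag{2.3}$$

Thus step $n$ evaluates $T_1,\dots,T_n$ at the single point $u_n\in C$. The minimization (2.3) is unconstrained and involves no further values of $G$ or $T_i$.

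We call $(c_{nk})$ *exhaustive* if every finitely supported probability vector with rational entries occurs as a row, padded with zeros, infinitely often. Such matrices exist because there are only countably many of these vectors. The identity matrix can be used instead in spaces with the following property:

$(\mathrm W_q)$ For all $a,b\in E$, the function $x\mapsto\|a-x\|^q-\|b-x\|^q$ is weakly sequentially continuous.

Taking $a=y$ and $b=x$ shows that $(\mathrm W_q)$ implies Opial's property. Hilbert spaces satisfy $(\mathrm W_2)$.

We first collect four lemmas.

**Lemma 2.1** [2, 9] *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex, reflexive Banach space, and let $G$ satisfy Assumption A. Then there is $u\in C$ with $G(u,v)+\langle v-u,Ju\rangle\ge0$ for all $v\in C$.*

Translating $C$ and $G$ by $-y_n$, we see that (2.2) is solvable.

**Lemma 2.2** *Under Assumptions A and B, $\mathrm{EP}(G)=\{x\in C:G(v,x)\le0\ \forall v\in C\}$, and $\mathcal S$ is closed and convex.*

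*Proof* One inclusion follows from (A2). Conversely, suppose that $G(\cdot,x)\le0$. For $v\in C$ and $v_t=x+t(v-x)$, $0<t<1$, we have
$$0=G(v_t,v_t)\le tG(v_t,v)+(1-t)G(v_t,x)\le tG(v_t,v).$$
Hence $G(x,v)\ge0$ by (A4). By (A3), $\mathrm{EP}(G)$ is closed and convex.

Each $F(T_i)$ is closed. Let $x$ lie strictly between $z,z'\in F(T_i)$. Under (B1), we have $\|R_ix-z\|\le\|x-z\|$ and $\|R_ix-z'\|\le\|x-z'\|$, so strict convexity gives $R_ix=x$. Under (B2), $J(x-z)$ is a negative multiple of $J(x-z')$, so the two instances of (B2) give $A_ix=0$. □

**Lemma 2.3** *Let $E$ have Opial's property and let $x_k\rightharpoonup x$. Then*

(i) $\liminf_k(\|y-x_k\|^s-\|x-x_k\|^s)>0$ *for all $y\ne x$ and $s\ge1$;*

(ii) $J(x-x_k)\rightharpoonup0$.

*Proof* For (i), apply Opial's property to a subsequence that realizes the lower limit and along which both norms converge.

For (ii), let $v\in E$ and $t>0$. Then
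$$\|x-tv-x_k\|^2\le\|x-x_k\|^2-2t\langle v,J(x-tv-x_k)\rangle .$$
By (i), $\limsup_k\langle v,J(x-tv-x_k)\rangle\le0$. Letting $t\downarrow0$ and using the uniform continuity of $J$ on bounded sets, we get $\limsup_k\langle v,J(x-x_k)\rangle\le0$. The same holds for $-v$. □

**Lemma 2.4** *For $1<p<\infty$, the space $\ell^p$ satisfies $(\mathrm W_p)$.*

*Proof* Let $\Pi_m$ be the projection onto the first $m$ coordinates. The coordinates beyond $m$ contribute to $\|a-x\|^p-\|b-x\|^p$ an amount of absolute value at most
$$p(\|a\|+\|b\|+\|x\|)^{p-1}\|(I-\Pi_m)(a-b)\|. \tag{2.4}$$
So this function is a uniform limit, on bounded sets, of continuous functions of finitely many coordinates. □

We can now prove the convergence theorem.

**Theorem 2.5** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let Assumptions A and B and (2.1) hold, and let $\mathcal S\ne\emptyset$. Suppose that either*

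(a) *$E$ has Opial's property and $(c_{nk})$ is exhaustive, or*

(b) *$E$ satisfies $(\mathrm W_q)$, condition (B1) is used for every $i$, and $y_n=x_n$ for all $n$.*

*Then every sequence $\{x_n\}$ generated by (2.2)–(2.3) converges strongly to the element $u^*$ of least norm of $\mathcal S$.*

*Proof* The element $u^*$ exists and is unique by Lemma 2.2.

*Step 1: basic estimates.* Suppose that $z\in E$ satisfies $\Psi_n(z)=0$ for all $n$. Then (2.3) gives
$$\Psi_n(x_{n+1})+\alpha_n\|x_{n+1}\|\le\alpha_n\|z\|+\varepsilon_n,$$
and therefore
$$\limsup_n\|x_n\|\le\|z\|,\qquad\Psi_n(x_{n+1})\to0. \tag{2.5}$$
This applies to $z=u^*$. Indeed, $G(u_n,u^*)\le0$, so (2.2) gives $\varphi_{0,n}(u^*)\le0$. Assumption B gives $\varphi_{i,n}(u^*)\le0$ for $i\ge1$. Hence $\{x_n\}$ is bounded, and for all fixed $0\le i\le n$,
$$\limsup_{k\to\infty}\varphi_{i,n}(x_k)\le0. \tag{2.6}$$

In Steps 2–4, let $x_{k_j}\rightharpoonup x$ be any weakly convergent subsequence.

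*Step 2: there are indices $n_l\to\infty$ with $y_{n_l}\to x$ in norm.*

In case (a), Mazur's theorem shows that $x$ is a norm limit of rational convex combinations of the $x_k$. Each such combination equals $y_n$ for infinitely many $n$.

In case (b), all the functions $\varphi_{i,n}$ are weakly sequentially continuous. By (2.6), $\Psi_n(x)=0$ for every $n$. So (2.5) applies with $z=x$, and $y_{k_j}=x_{k_j}\to x$ in norm.

*Step 3: $u_{n_l}\to x$ and $x\in\mathrm{EP}(G)$.* Since $\varphi_{0,n}$ is affine and continuous, (2.6) gives $\varphi_{0,n}(x)\le0$ for all $n$. Thus
$$\|y_n-u_n\|^2=\langle y_n-x,J(y_n-u_n)\rangle+\varphi_{0,n}(x)\le\|y_n-x\|\,\|y_n-u_n\|.$$
It follows that $y_{n_l}-u_{n_l}\to0$ and $u_{n_l}\to x$. In particular, $x\in C$. For $v\in C$, (A2) and (2.2) give
$$G(v,u_{n_l})\le\langle v-u_{n_l},J(u_{n_l}-y_{n_l})\rangle\to0 .$$
By (A3), $G(v,x)\le0$. Hence $x\in\mathrm{EP}(G)$ by Lemma 2.2.

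*Step 4: $x\in F(T_i)$ for every $i$.* Define $\varphi_i$ by the formula for $\varphi_{i,n}$, with $x$ in place of $u_n$. The mapping $T_i$ is continuous at $x$, and $\|\cdot\|^q$ and $J$ are uniformly continuous on bounded sets. Hence $\varphi_{i,n_l}\to\varphi_i$ uniformly on bounded sets. By (2.6),
$$\limsup_j\varphi_i(x_{k_j})\le0 .$$

Under (B1), we have $\varphi_i(x_{k_j})=\|R_ix-x_{k_j}\|^q-\|x-x_{k_j}\|^q$, so Lemma 2.3(i) forces $R_ix=x$. Under (B2), Lemma 2.3(ii) gives $\varphi_i(x_{k_j})\to\frac{1-\lambda_i}2\|A_ix\|^2$. In both cases $T_ix=x$.

*Step 5: conclusion.* Every weak cluster point $x$ lies in $\mathcal S$ and satisfies $\|x\|\le\|u^*\|$ by (2.5). So $x=u^*$, and $x_n\rightharpoonup u^*$. Since $\limsup\|x_n\|\le\|u^*\|$, the convergence is strong. □

**Remark** In Hilbert space with $q=2$, problem (2.3) is convex and the method is a penalized form of the shrinking projection method. We claim no novelty for that case.

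In $\ell^p$, with $q=p$ and (B1), problem (2.3) reduces to a finite search. The infimum may be restricted to the ball of radius $\Psi_n(0)/\alpha_n$. On this ball, (2.4) and the analogous bound for the affine functions $\varphi_{0,k}$ show that $\Psi_n(\Pi_mx)\to\Psi_n(x)$ uniformly, with an explicit estimate. Also $\|\Pi_mx\|\le\|x\|$. So a sufficiently fine finite grid in finitely many coordinates contains an admissible $x_{n+1}$.

We turn to spaces without Opial's property. For a closed convex set $C\subset E$, let $\mathcal P(C)$ be the set of sequences $\mathbf T=(T_i)_{i\ge1}$ of nonexpansive self-mappings of $E$ that fix $0$ and have exactly one common fixed point in $C$. We call this point the *solution*.

Each $\mathbf T\in\mathcal P(C)$ gives an instance of (1.1) in two ways. One may take $G=0$ and restrict the $T_i$ to $C$. Alternatively, one may take the domain $E$ and $G(u,v)=\operatorname{dist}(v,C)-\operatorname{dist}(u,C)$.

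A *method* is a sequence of maps $\Phi_n:\mathcal P(C)\to E$, where $\Phi_n(\mathbf T)$ is the $n$th iterate. It is *local* if for all $\mathbf T$, $n$ and $\varepsilon>0$ there is a finite set $Q\subset\mathbb N\times E$ such that, for $\mathbf T'\in\mathcal P(C)$,
$$T_i'\xi=T_i\xi\ \ \forall(i,\xi)\in Q\quad\Longrightarrow\quad\|\Phi_n(\mathbf T')-\Phi_n(\mathbf T)\|<\varepsilon .$$

Every deterministic procedure with finitely many exact evaluations per step is local, whatever computations it performs and whatever it knows about $C$. Every *continuous* method is also local; by this we mean that each $\Phi_n$ is continuous for the topology of pointwise convergence. Continuous methods include iterations such as (1.2), which are built from evaluations, continuous operations and series $\sum_i\gamma_iA_i$ with $\sum_i\gamma_i<\infty$.

For a nonzero vector $e$ of a normed space, define
$$B_ex=\max\{0,\|e\|-\|x-e\|\}\,\frac e{\|e\|}. \tag{2.7}$$
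This mapping is nonexpansive, its fixed point set is the segment $[0,e]$, and it vanishes wherever $\|x-e\|\ge\|e\|$.

**Lemma 2.6** *Let $X$ be a uniformly convex Banach space without Opial's property. There are $g\in X^*$ with $\|g\|=1$ and $K>0$ with the following property. For every finite set $Y\subset X$ and every $s>0$, there is $e\in X$ such that*
$$g(e)=s,\qquad\|e\|\le Ks,\qquad B_e=0\ \text{ on }Y .$$

*Proof* There are $z_n\rightharpoonup z$ and $z'\ne z$ with $\liminf\|z_n-z'\|\le\liminf\|z_n-z\|$. Passing to a subsequence, we may assume that $\|z_n-z'\|$ converges.

Let $\mathcal U$ be a free ultrafilter, and put $h(x)=\lim_{\mathcal U}\|x-z_n\|$. This function is convex, continuous and coercive, so it attains its minimum at some point $c$. The minimizer is unique: by uniform convexity, $h$ would be smaller at the midpoint of two distinct minimizers. Since $h(z')\le h(z)$ and $z'\neq z$, we have $c\ne z$.

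Choose $g$ of norm one with $g(z-c)=\rho:=\|z-c\|$. For large $n$, put $w_n=(z_n-c)/g(z_n-c)$. Then $g(w_n)=1$, and $\|w_n\|\le K$ for some $K$. For $x\ne0$ and $s>0$,
$$\lim_{\mathcal U}\|x-sw_n\|=\frac s\rho\,h\Big(c+\frac\rho sx\Big)>\frac s\rho\,h(c)=\lim_{\mathcal U}\|sw_n\| .$$
For $x=0$ the two norms are equal for every $n$. As $Y$ is finite, some $n$ satisfies $\|x-sw_n\|\ge\|sw_n\|$ for all $x\in Y$. Take $e=sw_n$. □

**Theorem 2.7** *Let $E=\ell^r(X)$, where $1<r<\infty$ and $X$ is uniformly convex without Opial's property.*

(i) *There is a closed hyperplane $C\subset E$ such that no local method converges weakly to the solution for every $\mathbf T\in\mathcal P(C)$.*

(ii) *There is a bounded closed convex set $C\subset E$ with $\mathcal P(C)\neq\emptyset$ such that no local method converges strongly to the solution for every $\mathbf T\in\mathcal P(C)$.*

(iii) *For continuous methods, (i) and (ii) remain true on the subclass of problems with one mapping, that is, with $T_i=I$ for $i\ge2$.*

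*In particular, these statements hold in $L^p[0,1]$ for $1<p<\infty$, $p\ne2$.*

*Proof* Group the coordinates of $E$ in pairs, writing $\xi=(\xi_k,\xi_k')_{k\ge1}$. Let $g$ and $K$ be as in Lemma 2.6. Put $M_k=k$ for (i) and $M_k=1$ for (ii). Define $f\in E^*$ by
$$f(\xi)=\sum_{k\ge1}\Big(2^{-k}g(\xi_k)+\frac{4^{-k}}{M_k}\,g(\xi_k')\Big).$$
Take $C=\{f=1\}$ for (i), and $C=\{\xi:f(\xi)=1,\ \|\xi\|\le4K\}$ for (ii).

*The problems.* We shall choose integers $1<i_1<i_2<\cdots$ and vectors $e_k,e_k'\in X$ with
$$g(e_k)=3\cdot2^{-k},\quad\|e_k\|\le3K2^{-k},\qquad g(e_k')=M_k,\quad\|e_k'\|\le KM_k. \tag{2.8}$$
For $m\in\{1,2,\dots\}\cup\{\infty\}$, define $\mathbf T^m$ as follows.

- The $k$th pair of coordinates of $T_1^m\xi$ is $(B_{e_k}\xi_k,B_{e_k'}\xi_k')$ for $k\le m$, and $(0,0)$ for $k>m$.
- For $k<m$, the mapping $T_{i_k}^m$ replaces $\xi_k'$ by $0$ and leaves the other coordinates unchanged.
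- All remaining mappings are the identity.

All these mappings are nonexpansive and fix $0$.

Let $m$ be finite. The common fixed points of $\mathbf T^m$ are the $\xi$ with $\xi_k\in[0,e_k]$ for $k\le m$, with $\xi_m'\in[0,e_m']$, and with all other coordinates zero. For such $\xi$,
$$f(\xi)\le\sum_{k\le m}3\cdot4^{-k}+4^{-m}=1 .$$
Equality holds exactly when $\xi_k=e_k$ for all $k\le m$ and $\xi_m'=e_m'$.

Similarly, the common fixed points of $\mathbf T^\infty$ are the $\xi$ with $\xi_k\in[0,e_k]$ and $\xi'_k=0$ for all $k$. The only one with $f(\xi)=1$ is $(e_k,0)_{k\ge1}$, which belongs to $E$ by (2.8).

In case (ii), all these solutions have norm at most $4K$. Thus $\mathbf T^m\in\mathcal P(C)$ for every $m\le\infty$.

*The choices.* Suppose that a local method $(\Phi_n)$ has the convergence property denied in (i) or (ii). Choose $e_1,e_1'$ satisfying (2.8), and put $Q_0=\emptyset$, $n_0=0$ and $i_0=1$.

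Assume that $e_k,e_k'$ have been chosen for $k\le m$, and $i_k$ for $k<m$. Then $\mathbf T^m$ is defined, and $\Phi_n(\mathbf T^m)$ converges weakly to a point whose coordinate $\xi_m'$ equals $e_m'$. Choose $n_m>n_{m-1}$ with
$$g\big(\Phi_{n_m}(\mathbf T^m)'_m\big)>M_m-\tfrac14. \tag{2.9}$$
Let $Q_m\supset Q_{m-1}$ be a finite set given by locality for $\mathbf T^m$, $n_m$ and $\varepsilon=\frac14$.

Choose $i_m$ larger than $i_{m-1}$ and than every index occurring in $Q_m$. By Lemma 2.6, choose $e_{m+1},e_{m+1}'$ satisfying (2.8) such that
$$B_{e_{m+1}}\xi_{m+1}=B_{e_{m+1}'}\xi_{m+1}'=0\quad\text{whenever }(i,\xi)\in Q_m .$$
This completes the induction.

*The contradiction.* The sets $Q_m$ increase, so $\mathbf T^\infty$ agrees with $\mathbf T^m$ on $Q_m$ for every $m$. By (2.9) and locality,
$$\big\|\Phi_{n_m}(\mathbf T^\infty)'_m\big\|>M_m-\tfrac12\quad\text{for all }m. \tag{2.10}$$
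In case (i), the sequence $\Phi_n(\mathbf T^\infty)$ is therefore unbounded, so it does not converge weakly. In case (ii), (2.10) contradicts the fact that a norm convergent sequence in $\ell^r(X)$ has uniformly small tails.

*One mapping.* For (iii), omit the mappings $T_{i_k}$. Instead, for $k<m$, replace $B_{e_k'}$ in $T_1^m$ by $(1-\delta_k)B_{e_k'}$, where $0<\delta_k<1$. The only fixed point of this mapping is $0$, so the solutions are unchanged.

At stage $m$, continuity provides a finite set $Q_m\supset Q_{m-1}$ and $\eta_m>0$ such that changing $T^m_1$ by at most $\eta_m$ at the points of $Q_m$ changes $\Phi_{n_m}$ by less than $\frac14$. Choose $\delta_m$ with
$$\delta_m\|e_m'\|\le2^{-m}\min_{l\le m}\eta_l,$$
and choose $e_{m+1},e'_{m+1}$ as before. At the points of $Q_m$,
$$\|T_1^\infty\xi-T_1^m\xi\|\le\sum_{k\ge m}\delta_k\|e_k'\|\le\eta_m .$$
So (2.10) holds again.

Finally, splitting $[0,1]$ into countably many intervals shows that $L^p[0,1]$ is isometric to $\ell^p(L^p[0,1])$. For $p\ne2$, the space $L^p[0,1]$ lacks Opial's property [12]. □

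**Corollary 2.8** *Let $X$ be uniformly convex and uniformly smooth, let $1<r<\infty$, and let $E=\ell^r(X)$. The following are equivalent:*

(i) *$X$ has Opial's property;*

(ii) *for every closed convex $C\subset E$, some local method converges strongly to the solution for every $\mathbf T\in\mathcal P(C)$.*

*Proof* Theorem 2.7 shows that (ii) implies (i).

Assume (i). The space $E$ is uniformly convex by Day's theorem [18], and it is uniformly smooth by the same theorem applied to $E^*$. Let $\xi^n\rightharpoonup\xi$ in $E$, and let $\zeta\ne\xi$. By Lemma 2.3(i), each term
$$\|\zeta_k-\xi_k^n\|^r-\|\xi_k-\xi_k^n\|^r$$
has a nonnegative lower limit as $n\to\infty$, and at least one has a positive lower limit. As in (2.4), the sum of the terms with $k>m$ tends to $0$ as $m\to\infty$, uniformly in $n$. Hence $E$ has Opial's property.

Now apply Theorem 2.5(a) with $G=0$ and (B1), choosing $x_{n+1}$ in (2.3) by a fixed rule that depends only on $n$ and $\Psi_n$. This method uses finitely many evaluations per step, so it is local. □

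Theorem 2.5 gives no rate. In Hilbert space, if a nonexpansive $T:C\to E$ has a fixed point, the classical iteration $x\mapsto P_C(\frac12(x+Tx))$ finds a point with residual at most $2\operatorname{diam}C/\sqrt N$ within $N$ evaluations. No such bound holds in $\ell^p$ for $p\ne2$.

**Theorem 2.9** *Let $1<p<\infty$, $p\ne2$. There are $c,\eta>0$ such that, for each $d\geq1$, some compact convex set $C\subset\ell^p$ of dimension at most $d$ and diameter at most $4$ has the following property. Suppose that a deterministic procedure evaluates a mapping at no more than $N$ points of $C$, where $N+2<e^{cd}$, and returns $\hat x\in C$. Then there is a nonexpansive $T:C\to\ell^p$ with a fixed point for which $\|\hat x-T\hat x\|\ge\eta$.*

*Proof* Let the random variable $\theta$ take the values $1$ and $-2$ with probabilities in the ratio $2^{p-1}:1$. Then $\mathbb E(|\theta|^{p-1}\operatorname{sgn}\theta)=0$, while $\mathbb E\theta\ne0$ because $p\ne2$. Changing the sign of $\theta$ if necessary, assume that $\mu=\mathbb E\theta>0$.

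The function $\psi(t)=\mathbb E|t-\theta|^p-\mathbb E|\theta|^p$ is strictly convex, and $\psi(0)=\psi'(0)=0$. So it is positive and increasing on $(0,\infty)$.

Work in $\mathbb R^d$ with the norm $\|x\|^p=d^{-1}\sum_k|x_k|^p$, which embeds isometrically in $\ell^p$. Put
$$C=\Big\{x\in[-2,2]^d:\ d^{-1}\sum_kx_k\ge\mu/2\Big\}.$$
Let $w$ be a random vector whose coordinates are independent copies of $\theta$. For fixed $x\in C$, Jensen's inequality gives
$$\mathbb E\big(\|x-w\|^p-\|w\|^p\big)=d^{-1}\sum_k\psi(x_k)\ge\psi(\mu/2).$$
The expression inside the expectation is an average of $d$ independent terms with values in $[-2^p,4^p]$. By Hoeffding's inequality [19],
$$\mathbb P(\|x-w\|<\|w\|)\le e^{-cd},\qquad\mathbb P(w\notin C)\le e^{-cd},$$
where $c=\min\{\psi(\mu/2)^2/(2\cdot16^p),\ \mu^2/18\}$.

Run the procedure, answering every evaluation by $0$. Since $(N+2)e^{-cd}<1$, there is $w\in C$ such that $B_w$ vanishes at all the evaluation points and at the output $\hat x$. The mapping $T=B_w|_C$ fixes $w$ and produces the same run. Finally,
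$$\|\hat x-T\hat x\|=\|\hat x\|\ge\mu/2=:\eta .\qquad\square$$

**Remark** We do not claim that Opial's property is necessary in spaces other than those of Corollary 2.8. Theorem 2.7 also leaves open the case of finite families for methods that are local but not continuous.

## 3 Application

In [1], Theorem 1.1 is extended to include one monotone variational inequality. Theorem 2.5 allows countably many. Let $V_j:C\to E^*$, $j\ge1$, be monotone and hemicontinuous, and put
$$G_j(u,v)=\langle v-u,V_ju\rangle,\qquad VI(C,V_j)=\mathrm{EP}(G_j).$$
Each $G_j$ satisfies Assumption A.

At step $n$, solve (2.2) also with $G_j$ in place of $G$, for $1\le j\le n$, and call the solutions $u_n^j$. Include in the maximum defining $\Psi_n$ the affine functions
$$x\mapsto\langle x-u_k^j,J(y_k-u_k^j)\rangle,\qquad1\le j\le k\le n. \tag{3.1}$$

**Theorem 3.1** *Under the hypotheses of Theorem 2.5, suppose that*
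$$\widetilde{\mathcal S}=\mathcal S\cap\bigcap_{j\ge1}VI(C,V_j)\ne\emptyset .$$
*Then every sequence generated by the modified method converges strongly to the element of least norm of $\widetilde{\mathcal S}$.*

*Proof* The set $\widetilde{\mathcal S}$ is closed and convex by Lemma 2.2. The functions (3.1) are weakly continuous and nonpositive on $\widetilde{\mathcal S}$. So Steps 1 and 2 of the proof of Theorem 2.5 hold with $\widetilde{\mathcal S}$ in place of $\mathcal S$. Step 3 applies to $G$ and to each $G_j$, and Step 4 is unchanged. Thus every weak cluster point lies in $\widetilde{\mathcal S}$, and Step 5 finishes the proof. □

In $\ell^p$, monotone variational inequalities can therefore be solved jointly with fixed point problems for nonexpansive mappings. In $L^p[0,1]$, $p\ne2$, no local method does this in general, even for $C=E$ and one affine operator. Indeed, for $Vu=(f(u)-1)f$, the set $VI(E,V)$ is the hyperplane of Theorem 2.7(i).

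## References

1. Kim, JK, Buong, N: A new iterative method for equilibrium problems and fixed point problems for infinite family of nonself strictly pseudocontractive mappings. Fixed Point Theory Appl. (2013)
2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
3. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
4. Nakajo, K, Takahashi, W: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372-379 (2003)
5. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
6. Briceño-Arias, LM: Outer approximation method for constrained composite fixed point problems involving Lipschitz pseudo contractive operators. arXiv:1101.1495 (2011)
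7. Matsushita, S, Takahashi, W: Strong convergence theorems for nonexpansive nonself-mappings without boundary conditions. Nonlinear Anal. **68**, 412-419 (2008)
8. Bruck, RE: A characterization of Hilbert space. Proc. Am. Math. Soc. **43**, 173-175 (1974)
9. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
10. Uba, MO: A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575 (2026)
11. Matsushita, S, Takahashi, W: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. **196**, 422-425 (2008)
12. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
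13. Kelley, JE: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703-712 (1960)
14. Gossez, JP, Lami Dozo, E: Some geometric properties related to the fixed point theory for nonexpansive mappings. Pac. J. Math. **40**, 565-573 (1972)
15. Edelstein, M: The construction of an asymptotic center with a fixed-point property. Bull. Am. Math. Soc. **78**, 206-208 (1972)
16. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
17. Hansen, AC: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J. Am. Math. Soc. **24**, 81-124 (2011)
18. Day, MM: Some more uniformly convex spaces. Bull. Am. Math. Soc. **47**, 504-507 (1941)
19. Hoeffding, W: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13-30 (1963)
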